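# OBLIQUE DECISION TREES SAVE ONLY Θ(√d) DIMENSIONS ON A FINE CHECKERBOARD AT FIXED ERROR

Claude

*Autonomous unpublished manuscript*

Bengio, Delalleau, and Simard (2010) showed that an axis-aligned decision tree with constant leaves needs one example per cell to fit a checkerboard to high accuracy. They suggested that their arguments extend to oblique splits and nonconstant leaves. We determine how far this extension goes for the alternating checkerboard with $m^d$ equal cells and uniform inputs, when $m\to\infty$ while the dimension $d$ and the error $\epsilon\in(0,\frac12)$ stay fixed. For $d\ge1/\epsilon$, the smallest oblique tree has $m^{d-\Theta(\sqrt d)}$ leaves, with constants depending only on $\epsilon$. For small $\epsilon$ and large $d$, the saving in the exponent lies between about $\sqrt{2\epsilon d}$ and about $\sqrt{8\epsilon d}$. The construction uses constant leaves and splits on at most two coordinates. The lower bound allows arbitrary linear splits, arbitrary depth, and polynomial leaves of any fixed degree. Thus an oblique tree can generalize from a training set that misses almost every cell, but it removes only about $\sqrt d$ of the $d$ dimensions of the problem.

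*Key words:* oblique decision trees, curse of dimensionality, checkerboard function, lower bounds.

## 1. INTRODUCTION

A checkerboard has a short description and a huge number of variations. This makes it a natural test of whether a learner can predict in places where it has seen no data. Bengio, Delalleau, and Simard (2010) used it to expose a weakness of decision trees. On a board with $m^d$ cells, an axis-aligned tree with constant leaves needs $m^d$ leaves, and hence $m^d$ examples, to push its squared error below a threshold of order $m^{-d}$. They expected similar conclusions for other splits and richer leaves, and left the proofs open.

For axis-aligned trees with constant leaves, the situation at fixed error is now clear. Lyu et al. (2024) showed that such a tree with $N$ leaves misclassifies at least $(m^d-N)/2$ points of the alternating grid $\{1,\dots,m\}^d$. Averaging over translates of the grid shows that error $\epsilon$ on the continuous board requires $(1-2\epsilon)m^d$ leaves.

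Less is known about *oblique* trees, whose nodes test linear combinations of the inputs. Classical lower bounds count connected components (Dobkin and Lipton 1979; Ben-Or 1983) or large pieces of the target (Cucker and Grigoriev 1999). They concern exact computation or uniform approximation, and do not apply to a tree that may be wrong on 1% of the inputs. On the positive side, Cattaneo, Chandak, and Klusowski (2024) obtained convergence rates for oblique trees on combinations of ridge functions. We know of no published result that determines the exponent of $m$ for oblique trees at a fixed error.

In this article we show that, for fixed $d$ and $\epsilon\in(0,\frac12)$ and for $m\to\infty$, the least number of leaves $N$ satisfies

$$m^{\,d-C_\epsilon\sqrt d-o(1)}\;\le\; N\;\le\; O\big(m^{\,d-\lfloor\sqrt{\epsilon d}\rfloor}\big).$$

For small $\epsilon$ and large $d$, we locate the coefficient of $\sqrt d$ within a factor close to two. We also show that the exponent first drops below $d$ at an error of order $1/d$.

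The upper bound comes from adaptivity. If two coordinates differ by almost an integer, their color changes almost cancel along a diagonal, and a leaf can run the length of that diagonal. A tree can inspect $d/2$ pairs and keep the best $k$, at an error of about $k^2/(2d)$.

Most of the work goes into showing that no tree does much better. We replace the tree by a sequence of noisy Gaussian measurements. We then prove that these measurements get fewer than $d$ chances to find a cancellation, and that a nearly constant color on a large flat requires many cancellations. The first step is a discrete form of stochastic localization (Eldan 2013), with a volume argument like that of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988). To reach every $\epsilon<\frac12$, we also use the change of basis of Barthe (1998) and Forster (2002).

## 2. DEFINITIONS

*Definition 1 (Checkerboard Task).* Let $s(z)=(-1)^{\lfloor z\rfloor}$ and $f(x)=\prod_{i=1}^d s(x_i)$. The task of side $m\in\mathbb N$ is to predict $f(x)$ for $x$ uniform in $[0,m)^d$. A predictor $T$ has error $\operatorname{err}(T)=\Pr(T\ne f)$ and correlation $\operatorname{corr}(T)=1-2\operatorname{err}(T)$.

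Up to scaling, this is the task of Bengio et al. (2010) with equal cells and values $\pm1$. We also view $f$ as a function on $\mathbb T^d$, where $\mathbb T=\mathbb R/2\mathbb Z$.

*Definition 2 (Oblique Tree).* An oblique tree of degree $D$ is a finite binary tree on $\mathbb R^d$. Each internal node tests an inequality $u\cdot x<\theta$. Each leaf outputs the sign of a polynomial of degree at most $D$, with $\operatorname{sign}0=1$.

Our lower bounds also apply to regression, since the sign of a predictor with mean squared error $\epsilon$ has error at most $\epsilon$. When every leaf must contain a training example, as in Bengio et al. (2010), they are lower bounds on the number of examples.

*Definition 3 (Saved Dimensions).* Fix $d$, $D$, and $\epsilon\in(0,\frac12)$. Let $N(m)$ be the least number of leaves of an oblique tree of degree $D$ with error at most $\epsilon$. Put

$$\kappa^-=d-\limsup_{m\to\infty}\log_m N(m),\qquad \kappa^+=d-\liminf_{m\to\infty}\log_m N(m).$$

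Since $1\le N(m)\le m^d$, we have $0\le\kappa^-\le\kappa^+\le d$.

*Definition 4 (Defect).* Let $F$ be a measurable $\pm1$-valued function on a torus with its uniform measure. Its defect $\eta(F)=(1-|\mathbb EF|)/2$ is the probability of its rarer value.

Tori are always connected. We use two elementary facts throughout. First, the probability $\Pr_v(F(v+h)\ne F(v))$ is continuous in $h$, vanishes at $h=0$, and is at most $2\eta(F)$. Its mean over $h$ is $2\eta(F)(1-\eta(F))\ge\eta(F)$. Second, suppose that $F$ is a product of $\pm1$-valued factors, and let $Z$ count the factors changed by a given shift. Since $\mathbb 1_{Z\text{ odd}}\ge Z-Z(Z-1)$,

$$2\eta(F)\ \ge\ \mathbb EZ-\mathbb E[Z(Z-1)].\tag{1}$$

*Definition 5 (Score).* For nonzero $\alpha\in\mathbb Z^d$, $x\in\mathbb T^d$, and $t\in(0,\frac12]$, let

$$F_{\alpha,x}(z)=\prod_{i:\,\alpha_i\neq0}s(x_i+\alpha_iz)\quad(z\in\mathbb T),\qquad g_t(\alpha,x)=\big(t-\eta(F_{\alpha,x})\big)^+.$$

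The score $g_t$ is continuous in $x$, and is unchanged when $\alpha$ is multiplied by a nonzero integer. It vanishes when $\alpha$ is a coordinate vector $e_i$.

*Definition 6 (Classes).* Let $V\subseteq\mathbb R^d$ be a subspace spanned by integer vectors. Among the coordinates that are not identically zero on $V$, put two in the same class if they are proportional on $V$. The projection of $V$ onto the coordinates of a class $S$ is a line. This line is spanned by a primitive integer vector $\alpha$ with support $S$, called the *direction* of the class. We identify $\alpha$ with $-\alpha$, and put

$$\Phi_t(V,x)=\sum_{\text{class directions }\alpha}g_t(\alpha,x).$$

Let $\mathbb G_V$ be the image of $V$ in $\mathbb T^d$, which is a torus, and let $f_V(x)$ be the mean of $f$ on $x+\mathbb G_V$. On the coordinates of a class, each $v\in V$ equals $\ell_\alpha(v)\alpha$ for a linear form $\ell_\alpha$. Since $\alpha$ is primitive, $\ell_\alpha$ is an integer combination of coordinates, so it defines a homomorphism $\mathbb G_V\to\mathbb T$. These forms are pairwise nonproportional and span the dual of $V$. Moreover,

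$$f(x+v)=\pm\prod_\alpha F_{\alpha,x}(\ell_\alpha(v))\qquad(v\in\mathbb G_V),\tag{2}$$

where the sign does not depend on $v$.

## 3. HOW MANY DIMENSIONS A TREE CAN SAVE

We give the construction first. Sections 3.2 to 3.4 prove the three steps of the lower bound, and Section 3.5 combines them.

### 3.1. Generalizing to Unseen Cells

**Theorem 1.** *Let $n=\lfloor d/2\rfloor$ and $1\le k\le n$. For every $m$ there is an oblique tree $T$ with $O_d(m^{d-k})$ constant leaves, each of whose tests involves at most two coordinates, such that*

$$\operatorname{err}(T)\le\frac{k(k+1)}{2d}\qquad\text{and}\qquad \operatorname{corr}(T)\ge\exp\Big(-\frac{k(k+1)}{2(n-k+1)}\Big).$$

*Proof.* For $j\le n$ put $y_j=x_{2j-1}-x_{2j}$ and $Y_j=1-2\operatorname{dist}(y_j,\mathbb Z)$. The function $z\mapsto s(z+y_j)s(z)$ has period 1 and mean $s(y_j+\frac12)Y_j$.

Fix an even integer $R>0$. The tree first finds every $\lfloor Ry_j\rfloor$. This gives at most $(2Rm)^n$ outcomes and determines every $s(y_j+\frac12)$. Let $J$ consist of the $k$ indices for which $\lfloor Ry_j\rfloor/R$ is closest to an integer, with ties broken by index.

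For each $j\notin J$, the tree next finds $\lfloor x_{2j-1}\rfloor$ and $\lfloor x_{2j}\rfloor$. At most $2m$ pairs of values remain possible for each such $j$. If $d$ is odd, it also finds $\lfloor x_d\rfloor$. It outputs $\prod_{j\in J}s(y_j+\frac12)$ times the product of $s(x_i)$ over the coordinates outside the chosen pairs. The number of leaves is at most

$$(2Rm)^n(2m)^{n-k}m^{d-2n}=O_{d,R}(m^{d-k}).$$

The product $Tf$ has period 1 in every coordinate. Modulo 1, the variables $y_j$ and $x_{2j}$ are all independent and uniform. Hence $\operatorname{corr}(T)=\mathbb E\prod_{j\in J}Y_j$ for every $m$, and the $Y_j$ are independent and uniform in $[0,1]$. As $R\to\infty$, the correlation tends to $\beta=\mathbb E\prod_{j\le k}Y_{(j)}$, where $Y_{(j)}$ is the $j$th largest.

Since $\mathbb E(1-Y_{(j)})=j/(n+1)$ and $2(n+1)>d$, we have $\beta>1-k(k+1)/d$. Also,

$$\mathbb E\ln Y_{(j)}=-\sum_{i=1}^j\frac1{n-i+1}\ge-\frac j{n-k+1},$$

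so the strict form of Jensen's inequality gives $\beta>\exp(-k(k+1)/(2(n-k+1)))$. Both inequalities are strict, so a large enough $R=R(d)$ suffices. ■

**Corollary 1.** *Fix $1\le k\le d/2$ and $\zeta>0$. Given $O(m^{d-k}\log m)$ random examples, minimizing training error over constant-leaf oblique trees of the size in Theorem 1 gives error at most $k(k+1)/(2d)+\zeta$ with probability at least $0.99$.*

*Proof.* Trees with at most $N$ constant leaves induce at most $(C_dr^{d+1})^N$ labelings of $r$ points. Their VC dimension is therefore $O_d(N\log N)$. Empirical risk minimization has excess error at most $\zeta$, with probability $0.99$, from $O(\mathrm{VCdim}/\zeta^2)$ examples (Shalev-Shwartz and Ben-David 2014, Theorem 6.8). ■

Empty leaves can be pruned without changing the training error, so the learned tree can be required to have an example in every leaf. The fraction of cells that contain an example tends to zero.

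### 3.2. From Trees to Gaussian Measurements

For the lower bound, fix $1\le k\le d$ and $\delta>0$, and make the following assumption.

**(H)** *For $m$ in an infinite set, $T_m$ is an oblique tree of degree $D=m^{o(1)}$ with at most $m^{d-k+1-\delta}$ leaves.*

Such a tree may be very deep, and a single test may cut off an extremely thin piece. We replace it by a process that acquires information gradually.

**Lemma 1.** *Under* (H), *for each $m$ there are a random point $X\in\mathbb R^d$ and a finite filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ with the following properties as $m\to\infty$.*

1. *Given $\mathcal F_j$, the point $X$ is Gaussian with covariance $\Sigma_j$, where $\Sigma_0=(m/\ln m)^2I$ and $\Sigma_j/2\preceq\Sigma_{j+1}\preceq\Sigma_j$.*
2. *The $k$th largest eigenvalue of $\Sigma_n$ tends to infinity in probability.*
3. *The law of $X$ modulo 2 tends to the uniform law on $\mathbb T^d$.*
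4. $\operatorname{corr}(T_m)\le\mathbb E\,\big|\mathbb E[f(X)\mid\mathcal F_n]\big|+o(1)$.

*Proof.* Put $A=\ln m$. Draw $\mu_0$ uniformly from $[0,m)^d$, let $\mathcal F_0$ reveal it, and draw $X$ from $\mathcal N(\mu_0,\Sigma_0)$. The law of $X$ is within total variation distance $d/A$ of the uniform law on the board. This gives property 3.

The first phase has $n_1=\lceil A^2\rceil$ steps. When the conditional law of $X$ is $\mathcal N(\mu_j,\Sigma_j)$, let

$$E_j=\{x:(x-\mu_j)^\top\Sigma_j^{-1}(x-\mu_j)\le A^2\}.$$

Take the deepest node whose region contains $E_j$. If it is a leaf, observe nothing. Otherwise call the step *active*, let $u\cdot x<\theta$ be the test at that node, and put $\tau^2=u^\top\Sigma_ju$. Observe $u\cdot X$ plus fresh Gaussian noise of variance $\tau^2$. The conditional law remains Gaussian, with

$$\Sigma_{j+1}^{-1}=\Sigma_j^{-1}+uu^\top/\tau^2\preceq2\Sigma_j^{-1},\qquad\det\Sigma_{j+1}=\tfrac12\det\Sigma_j.\tag{3}$$

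Let $K$ be the part of the board in the leaf of $X$, and let $C=\{v:X\pm v\in K\}$. We claim that, with probability $1-o(1)$,

$$X\in E_j\ \text{ for all }j\le n_1,\qquad\operatorname{vol}C\ge\frac{m^{k-1+\delta}}{A(Ad)^d}.\tag{4}$$

The first part follows from the Gaussian tail bound and a union bound. For the second we may take $X$ uniform on the board. Leaves of volume less than $m^{k-1+\delta}/A$ cover at most a $1/A$ fraction of the board. A convex body $K$ with centroid $z$ satisfies $-(K-z)\subseteq d(K-z)$. Thus, up to boundaries, $C$ contains $(K-z)/(Ad)$ whenever $X\in z+(1-1/A)(K-z)$. This last set is a $1-o(1)$ fraction of $K$, which proves the claim.

Assume (4). At an active step, the tested hyperplane meets $E_j$, and $K$ lies on one side of it. Hence every $v\in C$ satisfies

$$|u\cdot v|\le|u\cdot X-\theta|\le2A\tau.$$

By (3), $v^\top\Sigma_j^{-1}v\le dA^2+4A^2n_1$ for all $v\in C$ and $j\le n_1$. Comparing volumes gives

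$$\sqrt{\det\Sigma_j}\ \ge\ m^{k-1+\delta-o(1)}.\tag{5}$$

For large $m$ there are therefore at most $2d\log_2m<n_1$ active steps. Once a step is inactive, so are all later steps, and $E_{n_1}$ lies in one leaf. If $P$ is the polynomial at the leaf of $\mu_{n_1}$, then $T_m(X)=\operatorname{sign}P(X)$ with probability $1-o(1)$.

The second phase has $n_2=\lceil2\log_2(A(D+1))\rceil$ steps, and $n=n_1+n_2$. Each step observes $X$ plus fresh noise of law $\mathcal N(0,\Sigma_j)$, which halves the covariance. Property 1 follows. Since $2^{n_2}=m^{o(1)}$, inequality (5) also holds at time $n$. All eigenvalues are at most $m^2$, so property 2 follows.

Let $X'$ be an independent copy of $X$ given $\mathcal F_n$. Given $\mathcal F_{n_1}$, a common affine change of variables turns $X,X'$ into jointly Gaussian standard vectors with correlation $\cos\varphi=1-2^{-n_2}$. For such a pair, the signs of a polynomial of degree at most $D$ differ with probability at most $D\varphi/\pi$ (Kane 2011). Here this is $O(1/A)$. Consequently,

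$$\operatorname{corr}(T_m)=\mathbb E[f(X)\operatorname{sign}P(X')]+o(1).$$

Conditioning on $\mathcal F_n$ gives property 4. ■

### 3.3. Cancellations Are Rarely Found

The intuition for this step is as follows. As measurements accumulate, groups of coordinates begin to move together. Groups can merge at most $d-1$ times. When they merge, their relative positions modulo 2 are still random, so a good cancellation is unlikely. We first bound the gain from one merge, however many groups it joins.

**Lemma 2.** *Fix $d$, $Q\in\mathbb N$, $t\in(0,\frac12]$, and $\zeta>0$. There is a number $B$ with the following property. Let $\alpha=\alpha^1+\dots+\alpha^p$, where $p\ge2$, the $\alpha^l$ are nonzero integer vectors with disjoint supports, and $\|\alpha\|_\infty\le Q$. Call $a\in\mathbb Z^d$* relevant *if its support lies in that of $\alpha$ and exactly one or two of the numbers $a\cdot\alpha^l$ are nonzero. Suppose that $X$ is Gaussian, and that $a\cdot X$ has standard deviation at least $B$ for every relevant $a$ with $\|a\|_\infty\le B$. Then the gain*

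$$G(x)=\Big(g_t(\alpha,x)-\sum_lg_t(\alpha^l,x)\Big)^+$$

*satisfies $\mathbb EG(X)\le2t^2+\zeta$.*

*Proof.* Suppose that no $B$ works. There are finitely many decompositions, so one of them fails along a sequence $B\to\infty$. Let $\nu$ be a weak limit point of the corresponding laws modulo 2, restricted to the support of $\alpha$. The Fourier coefficients of $\nu$ vanish at all relevant vectors. Since $G$ is continuous, $\int G\,d\nu\ge2t^2+\zeta$. We show that $\int G\,d\nu\le2t^2$.

Given $x$, write $\eta_l=\eta(F_{\alpha^l,x})$ and $\lambda=\min(2t,\sum_l\eta_l)$. For $h\in[0,2]$, let

$$A_l=\{z\in\mathbb T:F_{\alpha^l,x}(z+h)\ne F_{\alpha^l,x}(z)\}.$$

The sum $\sum_l\Pr(A_l)$ is continuous in $h$, starts at zero, and has mean at least $\sum_l\eta_l$. Choose the least $h=h(x)$ at which it equals $\lambda$. With this measurable choice, put

$$O(x)=\sum_{l\ne l'}\Pr(A_l\cap A_{l'}),$$

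the sum being over ordered pairs. By (1), $2\eta(F_{\alpha,x})\ge\lambda-O(x)$. Also,

$$0\le t-\frac\lambda2\le\Big(\frac{t-\eta_1}2+\frac{t-\eta_2}2\Big)^+\le\sum_lg_t(\alpha^l,x).$$

It follows that $G(x)\le O(x)/2$.

Translating $x$ along $\alpha^j$ rotates $A_j$, and leaves $h(x)$ and the other sets unchanged. Fix $l\ne l'$. Obtain $\nu'$ from $\nu$ by adding independent uniform multiples of the $\alpha^j$ with $j\notin\{l,l'\}$. Obtain $\nu''$ by doing so for all $j$. These two measures have the same Fourier coefficients, because those of $\nu$ vanish at relevant vectors. Thus $\nu'=\nu''$, and

$$\int\Pr(A_l\cap A_{l'})\,d\nu=\int\Pr(A_l\cap A_{l'})\,d\nu''=\int\Pr(A_l)\Pr(A_{l'})\,d\nu.$$

Summing gives $\int O\,d\nu\le\int\lambda^2d\nu\le4t^2$, as required. ■

**Proposition 1.** *Under* (H), *there are a random subspace $V$, spanned by integer vectors and of dimension at least $k$, and a random point $X\in\mathbb T^d$, such that*

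$$\limsup_m\operatorname{corr}(T_m)\le\mathbb E|f_V(X)|\qquad\text{and}\qquad\mathbb E\,\Phi_t(V,X)\le2t^2d\quad\text{for all }t\in(0,\tfrac12].$$

*Proof.* Take the processes of Lemma 1. Write $\|a\|_j=(a^\top\Sigma_ja)^{1/2}$ and $w(a)=\|a\|_n$. Let $\xi$ be the sign of $\mathbb E[f(X)\mid\mathcal F_n]$.

*Step 1: the subspace.* The triple $(X\bmod2,\xi,w)$ takes values in the compact metrizable space $\mathbb T^d\times\{\pm1\}\times[0,\infty]^{\mathbb Z^d}$. Pass to a subsequence along which the correlation tends to its upper limit and the triple converges in law. We use the same letters for the limit.

The limit $w$ is subadditive, and $w(ra)=|r|w(a)$ for nonzero integers $r$. Hence the set $\Lambda=\{a:w(a)<\infty\}$ equals $\mathbb Z^d\cap V^\perp$, where $V$ is the orthogonal complement of $\Lambda$.

Fix $d-k+1$ linearly independent integer vectors and a finite bound. By property 2 and the min-max principle, the probability that $w$ is below the bound on all these vectors tends to zero. This event is open, so it has probability zero in the limit. A countable union gives $\dim V\ge k$ almost surely.

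For each $a\in\mathbb Z^d$ and continuous $\psi$, the Gaussian characteristic function gives

$$\big|\mathbb E[\psi(\xi,w)e^{i\pi a\cdot X}]\big|\le\mathbb E\big[|\psi(\xi,w)|e^{-\pi^2w(a)^2/2}\big].$$

This inequality passes to the limit, where it extends to bounded measurable $\psi$ by approximation. So the conditional law of $X$ given $(\xi,w)$ has no Fourier coefficients outside $\Lambda$, and is invariant under translation by $V$. The limit $X$ is uniform, so $f$ is almost surely continuous at $X$. Property 4 now gives

$$\limsup_m\operatorname{corr}(T_m)\le\mathbb E[\xi f(X)]=\mathbb E[\xi f_V(X)]\le\mathbb E|f_V(X)|.$$

*Step 2: the merges.* Fix $Q,t,\zeta$, and take $B$ from Lemma 2. Let $M$ be large in terms of $d,Q,B$, and return to the process at a finite $m$ that is large in terms of $M$.

A *link* is an integer vector with exactly two nonzero entries, both at most $Q$ in absolute value. We maintain a partition of the coordinates into blocks, starting from singletons. At each time $j$, repeat the following operation as long as possible.

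> If $r$ links have been accepted so far, and some link $b$ between different blocks has $\|b\|_j\le M^{r+1}$, accept the first such link in a fixed order and join its two blocks.

No link is accepted at time 0. Every accepted link has norm at most $M^{d-1}$ from its acceptance onward. The accepted links in a block $S$ form a spanning tree of $S$. They therefore span the orthogonal complement in $\mathbb R^S$ of a primitive integer vector $\alpha_S$ with support $S$.

A *merge* at time $j$ is a block $S$ at the end of time $j$ that is a union of $p\ge2$ blocks $S_1,\dots,S_p$ from the end of time $j-1$. There are at most $d-1$ merges in all. Write $\alpha=\alpha_S$, and let $\alpha^l$ be its restriction to $S_l$. This is an integer multiple of $\alpha_{S_l}$. Call the merge *regular* if $\|\alpha\|_\infty\le Q$ and $\|e_i\|_j>M^d$ for all $i\in S$. All these data are determined by $\mathcal F_j$.

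We check that, at a regular merge, the law of $X$ given $\mathcal F_j$ satisfies the hypothesis of Lemma 2. Let $a$ be relevant, with $\|a\|_\infty\le B$. Only finitely many configurations of $a$ and the links can occur. The sums of absolute coefficients in the linear combinations below are thus bounded by some $C=C(d,Q,B)$.

If $a\cdot\alpha\ne0$, pick $i\in S$. The vector $a-(a\cdot\alpha/\alpha_i)e_i$ is a combination of accepted links, so

$$\|a\|_j\ge M^d/Q-CM^{d-1}\ge B.$$

If $a\cdot\alpha=0$, then $a\cdot\alpha^l=-a\cdot\alpha^{l'}\ne0$ for two indices $l,l'$, and the other products vanish. Pick $i\in S_l$ and $i'\in S_{l'}$, and consider the link $b=\alpha_{i'}e_i-\alpha_ie_{i'}$. Suppose that $r$ links were accepted before time $j$. Each of them has norm at most $M^r$. The link $b$ still joined different blocks at the end of time $j-1$, so property 1 gives $\|b\|_j>M^{r+1}/2$. The vector

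$$a-\frac{a\cdot\alpha^l}{\alpha_i\alpha_{i'}}\,b$$

is orthogonal to all of $\alpha^1,\dots,\alpha^p$. It is therefore a combination of links accepted before time $j$, and

$$\|a\|_j\ge M^{r+1}/(2Q^2)-CM^r\ge B.$$

Lemma 2 thus applies at every regular merge. Conditioning at the time of each merge and summing gives

$$\mathbb E\sum_{\text{regular merges}}G(X)\le(2t^2+\zeta)d.\tag{6}$$

*Step 3: from blocks to classes.* Call a primitive vector $\alpha$ with $\|\alpha\|_\infty\le Q$ *isolated* for $w$ if both of the following hold:

- $w(a)>M^d$ whenever $a$ is a link or a coordinate vector and $a\cdot\alpha\ne0$;
- $w(b)<M$ whenever $b$ is a link inside the support of $\alpha$ and $b\cdot\alpha=0$.

Let $\Psi(x,w)$ be the sum of $g_t(\alpha,x)$ over isolated vectors, taken up to sign.

At finite $m$, let $\alpha$ be isolated with support $S$. Norms decrease with time, so every accepted link is orthogonal to $\alpha$. In particular, none has exactly one end in $S$. Any two coordinates of $S$ are joined by a link of final norm less than $M$, so they end in the same block. Thus $S$ is a final block and $\alpha_S=\pm\alpha$.

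Every merge that contributed to $S$ was regular. Indeed, a restriction of $\alpha$ is an integer multiple of its primitive vector, and the norms $\|e_i\|_j$ only decrease. Singletons have score zero, so $g_t(\alpha,X)$ is at most the sum of the gains of these merges. Different final blocks use different merges. By (6),

$$\mathbb E\Psi(X,w)\le(2t^2+\zeta)d.$$

Isolation is an open condition on $w$, so $\Psi$ is lower semicontinuous. The same bound therefore holds for the limit of Step 1.

In that limit, let $\alpha$ be a class direction of $V$ with $\|\alpha\|_\infty\le Q$. By Definition 6, the vectors in the first condition lie outside $\Lambda$, and those in the second lie in $\Lambda$. Hence $\alpha$ is isolated for all large $M$. Let $M\to\infty$ and apply Fatou's lemma. Then let $\zeta\to0$, and finally $Q\to\infty$. This gives $\mathbb E\Phi_t(V,X)\le2t^2d$. ■

### 3.4. Bias Requires Cancellations

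We must now show that the product (2) cannot be strongly biased unless many of its factors have small defect.

Let $\mathbb G$ be a torus. A *form* is a nonzero continuous homomorphism $\mathbb G\to\mathbb T$, viewed as a lattice vector in a real space of dimension $\dim\mathbb G$. Nonproportional forms take independent uniform values at a uniform point. Throughout this subsection, $(\ell_c)$ is a finite family of pairwise nonproportional forms, and

$$F(v)=\prod_cF_c(\ell_c(v)),\qquad\eta_c=\eta(F_c),\qquad p_c(h)=\Pr_v\big(F_c(\ell_c(v+h))\ne F_c(\ell_c(v))\big),$$

where each $F_c:\mathbb T\to\{\pm1\}$ is measurable.

**Lemma 3.** *If $0\le\lambda\le\sum_c2\eta_c(1-\eta_c)$, then $2\eta(F)\ge\lambda-\lambda^2$.*

*Proof.* By continuity and connectedness, some $h$ has $\sum_cp_c(h)=\lambda$. The events that the factors change under this shift are pairwise independent. Apply (1). ■

Lemma 3 suffices for small errors. For errors near $\frac12$, two moments do not control the parity of the number of changed factors. We will instead choose shifts for which this number is nearly Poisson.

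Call weights $p_c\ge0$ *$\sigma$-spread* if every subspace $U$ satisfies $\sum_{\ell_c\in U}p_c\le\sigma\dim U$. Their *mass* is $\sum_cp_c$. The next lemma is a version of the theorem of Barthe (1998) and Forster (2002). We include a short proof.

**Lemma 4.** *If the weights are $\sigma$-spread with $\sigma>0$, there is a positive definite $\Gamma$ such that the unit vectors $u_c=\Gamma^{1/2}\ell_c/|\Gamma^{1/2}\ell_c|$ satisfy $\sum_cp_cu_cu_c^\top\preceq2\sigma I$.*

*Proof.* On positive definite matrices, consider

$$J(\Gamma)=\sum_cp_c\ln(\ell_c^\top\Gamma\ell_c)-2\sigma\ln\det\Gamma+\operatorname{tr}\Gamma.$$

By Edmonds (1970), a nonnegative vector whose sum on each set is at most the rank of that set is a convex combination of indicators of independent sets. This applies to $p/\sigma$.

Let $\omega_j$ be the eigenvalues of $\Gamma$. For a linearly independent set $S$, Hadamard's inequality and eigenvalue interlacing give

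$$\prod_{c\in S}\ell_c^\top\Gamma\ell_c\ge C_S\prod_j\min(\omega_j,1),$$

where $C_S>0$ is the Gram determinant of $S$. Hence, up to an additive constant,

$$J(\Gamma)\ge\sum_j\big(\sigma\ln\min(\omega_j,1)-2\sigma\ln\omega_j+\omega_j\big).$$

The right side tends to infinity when any eigenvalue tends to zero or infinity. So $J$ has a minimizer. Setting its gradient to zero and multiplying on both sides by $\Gamma^{1/2}$ gives $\sum_cp_cu_cu_c^\top=2\sigma I-\Gamma$. ■

We use this basis to show that three events with coplanar forms seldom occur together. This is in the spirit of fractional Sylvester–Gallai theorems (Barak et al. 2013), to which Dvir and Hu (2016) applied a similar change of basis. Conditioning on one event is the usual device of Poisson approximation (Chen 1975).

**Lemma 5.** *For all $L,\zeta>0$ there is $\sigma>0$, independent of the torus and the forms, with the following property. Let $A_c$ be an event determined by $\ell_c(v)$. Suppose that the probabilities $p_c=\Pr(A_c)$ are $\sigma$-spread and have mass $\lambda\le L$. Then the number $Z$ of events that occur satisfies $|\mathbb E(-1)^Z-e^{-2\lambda}|\le\zeta$.*

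*Proof.* We prove by induction on $r$ that there are constants $C_r=C_r(L)$ such that, for every $\sigma>0$, every such family, and every $z\in[-1,1]$,

$$\big|\mathbb Ez^Z-e^{\lambda(z-1)}\big|\le\frac{2(L(1-z))^r}{r!}+C_r\sigma.\tag{7}$$

The lemma follows by taking $z=-1$, then $r$ large, then $\sigma$ small. The case $r=0$ is trivial.

For a plane $W$ spanned by two of the forms, let $Z_W$ count the occurring events whose forms lie in $W$. The Gram matrix of $j$ unit vectors in a plane has trace $j$ and rank at most 2. The squares of its off-diagonal entries therefore sum to at least $j(j-2)/2$. Each pair of forms lies in exactly one plane, so pairwise independence and Lemma 4 give

$$\mathbb E\sum_WZ_W(Z_W-2)^+\le2\sum_{c\ne c'}p_cp_{c'}\langle u_c,u_{c'}\rangle^2\le4L\sigma.\tag{8}$$

We may take every form primitive. Fix $c$ and condition on $\ell_c(v)$, writing $\mathbb E'$ for the conditional expectation. Then $v$ is uniform on a coset of the torus $\ker\ell_c$, and every other event keeps its probability.

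For each plane $W$ through $\ell_c$, replace the other events with forms in $W$ by their union. This union is determined by a single form on $\ker\ell_c$, and different planes give nonproportional forms. The new family is $2\sigma$-spread, since a subspace of dimension $j\ge1$ modulo $\ell_c$ lifts to one of dimension $j+1\le2j$.

Let $Z'_c$ count the occurring unions, and put $R_c=Z-\mathbb 1_{A_c}-Z'_c\ge0$. The new family has mass $\lambda'=\lambda-p_c-\mathbb E'R_c$. Counting plane by plane gives

$$\sum_c\mathbb 1_{A_c}R_c=\sum_WZ_W(Z_W-2)^+.\tag{9}$$

Now $\frac d{dz}\mathbb Ez^Z=\sum_c\mathbb E[\mathbb 1_{A_c}z^{Z_c'+R_c}]$. We have

$$|z^{Z_c'+R_c}-z^{Z_c'}|\le2R_c,\qquad|e^{\lambda'(z-1)}-e^{\lambda(z-1)}|\le2(p_c+\mathbb E'R_c).$$

Apply the induction hypothesis to $Z_c'$, and use (8), (9), and $p_c\le\sigma$. This gives

$$\Big|\frac d{dz}\big(\mathbb Ez^Z-e^{\lambda(z-1)}\big)\Big|\le18L\sigma+L\Big(\frac{2(L(1-z))^r}{r!}+2C_r\sigma\Big).$$

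Integrating from $z$ to 1 proves (7) for $r+1$, with $C_{r+1}=36L+4LC_r$. ■

**Proposition 2.** *For every $\gamma>0$ there are positive integers $L$ and $R$, depending only on $\gamma$, with the following property. If $|\mathbb EF|\ge\gamma$, then some subspace $U$ of dimension at most $R$ satisfies $\sum_{\ell_c\notin U}\eta_c\le L$.*

*Proof.* Put $L=\lceil4/\gamma^2\rceil$. Choose $\sigma$ so that Lemma 5 has error at most $\gamma^2/2$ for $2\sigma$-spread families of mass at most $2L$. Put $R=\lceil L/\sigma\rceil$, and suppose that no suitable $U$ exists.

We claim that for each $a\in\{1,\dots,L\}$ there is a shift $h_a$ whose weights $p_c(h_a)$ are $\sigma$-spread and have mass $a$. Let $H$ be the closed set of shifts whose weights are $\sigma$-spread and have mass at most $a$. It contains 0. Call a subspace $U$ *tight* at $h\in H$ if it carries weight exactly $\sigma\dim U$. A tight subspace is spanned by the forms it contains, since their span would otherwise be overloaded.

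Choose $h\in H$ and a subspace $U$ tight at $h$, with $\dim U$ as large as possible. Then $\dim U\le a/\sigma\le R$. Let $\mathbb G'$ be the identity component of the common kernel of the forms in $U$. Every form outside $U$ is nonzero on $\mathbb G'$. The average mass over $h+\mathbb G'$ is therefore at least $\sum_{\ell_c\notin U}\eta_c>L$. So some path in $h+\mathbb G'$ leads from $h$ to a point outside $H$.

Let $h^*$ be the last point of this path in $H$. The weights inside $U$ are constant along the path, so $U$ is tight at $h^*$. Suppose that the mass at $h^*$ is less than $a$. Only finitely many subspaces are spanned by the forms, so one of them, $U'$, is overloaded at points of the path arbitrarily close to $h^*$. It is tight at $h^*$, and it is not contained in $U$. The weight of $U+U'$ at $h^*$ is at least

$$\sigma\dim U+\sigma\dim U'-\sigma\dim(U\cap U')=\sigma\dim(U+U').$$

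Thus $U+U'$ is a larger tight subspace, a contradiction. We may take $h_a=h^*$, which proves the claim.

For each $c$, the probability that its factor differs at $v+h_a$ and $v+h_b$ lies between $|p_c(h_a)-p_c(h_b)|$ and $p_c(h_a)+p_c(h_b)$. These probabilities are $2\sigma$-spread, with mass between $|a-b|$ and $2L$. The Cauchy–Schwarz inequality and Lemma 5 give

$$(\mathbb EF)^2\le\mathbb E\Big(\frac1L\sum_aF(v+h_a)\Big)^2\le\frac1{L^2}\sum_{a,b}e^{-2|a-b|}+\frac{\gamma^2}2<\frac2L+\frac{\gamma^2}2\le\gamma^2.$$

This contradicts $|\mathbb EF|\ge\gamma$. ■

### 3.5. Curse of Dimensionality for Oblique Trees

**Theorem 2.** *Fix integers $1\le k\le d$ and a real $\delta>0$. For $m$ in an infinite set, let $T_m$ be an oblique tree of degree $m^{o(1)}$ with at most $m^{d-k+1-\delta}$ leaves.*

(a) *With $\rho=k^2/d$, we have $\liminf_m\operatorname{err}(T_m)\ge\rho(1-\rho)/8$.*

(b) *For every $\gamma>0$ there is $C(\gamma)$, depending only on $\gamma$, such that $k\ge C(\gamma)\sqrt d$ implies $\limsup_m\operatorname{corr}(T_m)\le\gamma$.*

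*Proof.* Take $(V,X)$ from Proposition 1. Let $F$ be the product (2) at $x=X$, and let $\eta_c$ be the defects of its factors. Then $|\mathbb E_vF(v)|=|f_V(X)|$.

(a) We may assume $\rho<1$. Put $t=k/(4d)$. There are at least $k$ classes. Choose $k$ of them, and let $Y$ be the sum of $\min(\eta_c,t)$ over these. Then $kt-\Phi_t\le Y\le kt$, so

$$\mathbb EY\ge kt-2t^2d=\rho/8.$$

Since $\eta_c(1-\eta_c)\ge(1-t)\min(\eta_c,t)$, Lemma 3 applies with $\lambda=2(1-t)Y$. Using $t\le\rho/4$ and $2kt=\rho/2$, we get

$$\eta(F)\ge(1-t)(1-2kt)Y\ge(1-\rho)Y.$$

Proposition 1 gives $\liminf_m\operatorname{err}(T_m)\ge\mathbb E\eta(F)$, and (a) follows.

(b) Take $L$ and $R$ from Proposition 2 applied to $\gamma/2$. Put

$$C(\gamma)=\max\big(2R,\ 8L,\ 8\sqrt{L/\gamma}\big),\qquad t=4L/k\le\tfrac12.$$

Suppose that $|f_V(X)|\ge\gamma/2$, and let $U$ be the subspace given by Proposition 2. The forms span a space of dimension at least $k$, so at least $k-R\ge k/2$ of them lie outside $U$. Hence $\Phi_t\ge kt/2-L=L$. By Markov's inequality, this has probability at most

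$$2t^2d/L=32Ld/k^2\le\gamma/2.$$

Therefore $\mathbb E|f_V(X)|\le\gamma$. ■

**Corollary 2.** *Fix $\epsilon\in(0,\frac12)$ and a leaf degree $D\ge0$.*

(i) *For every $d$, we have $\lfloor\sqrt{\epsilon d}\rfloor\le\kappa^-\le\kappa^+\le C_\epsilon\sqrt d$, where $C_\epsilon$ depends only on $\epsilon$.*

(ii) *If $\epsilon<1/32$, then*

$$\ln\frac1{1-2\epsilon}\ \le\ \liminf_{d\to\infty}\frac{(\kappa^-)^2}d\ \le\ \limsup_{d\to\infty}\frac{(\kappa^+)^2}d\ \le\ \frac{1-\sqrt{1-32\epsilon}}2.$$

*The outer terms are $2\epsilon+O(\epsilon^2)$ and $8\epsilon+O(\epsilon^2)$.*

(iii) *If $\epsilon<(d-1)/(8d^2)$, then $N(m)=m^{d-o(1)}$. If $\epsilon\ge1/d$, then $N(m)=O_d(m^{d-1})$.*

*Proof.* The upper bounds on tree size follow from Theorem 1. For (i), take $k=\lfloor\sqrt{\epsilon d}\rfloor$, the case $k=0$ being trivial. For (ii), take $k=\lfloor c\sqrt d\rfloor$ with any $c>0$ such that $e^{-c^2}>1-2\epsilon$. For (iii), take $k=1$.

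Conversely, let $1\le k\le\lceil\kappa^+\rceil$. Since $k-1<\kappa^+$, the hypothesis of Theorem 2 holds for some $\delta>0$ and some trees of error at most $\epsilon$. Part (b) with $\gamma=(1-2\epsilon)/2$ gives (i). Part (a) with $k=1$ gives (iii).

For (ii), let $\rho_0=(1-\sqrt{1-32\epsilon})/2$. By part (a), none of the numbers $k^2/d$ with $k\le\lceil\kappa^+\rceil$ lies in $(\rho_0,1-\rho_0)$. For large $d$, consecutive terms are too close to jump over this interval. Thus $(\kappa^+)^2/d\le\rho_0$. ■

## 4. DISCUSSIONS

### 4.1. Oblique versus Axis-Aligned Trees

At a fixed error, the requirement of one example per cell does not carry over to oblique trees. By Corollary 1, once $\epsilon>1/d$, the fraction of cells that need an example tends to zero. This does not contradict Bengio et al. (2010), whose checkerboard bound concerns axis-aligned trees and a vanishing error.

Their broader expectation is nevertheless correct on this task. The exponent remains $d-O_\epsilon(\sqrt d)$ even with polynomial leaves, and even when only a small fixed advantage over guessing is required.

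Continuous inputs are essential. If the inputs are restricted to cell centers, the label is determined by $\sum_ix_i$, and an oblique tree with at most $md$ leaves computes it exactly.

### 4.2. Scope and Open Questions

The lower bound takes $m\to\infty$ for each fixed $d$. Its proof uses compactness, and gives no explicit rate of convergence. It does not describe boards whose side is fixed while their dimension grows. Corollary 1 concerns the number of examples, and we do not claim that a greedy algorithm finds the tree.

The exact coefficient of $\sqrt d$ remains open, as does its growth when $\epsilon\to\frac12$. Finally, Lemma 1 uses the hierarchy of the tree to choose each measurement. We do not know whether arbitrary partitions into convex regions obey the same bound.

## 5. CONCLUSION

On a fine alternating checkerboard with uniform inputs, oblique trees with a fixed error $\epsilon\in(0,\frac12)$ save $\Theta_\epsilon(\sqrt d)$ dimensions once $d\ge1/\epsilon$. One calculation explains both bounds. A tree has on the order of $d$ chances to find a cancellation, and each has defect below $t$ with probability of order $t$. Saving $k$ dimensions requires about $k$ cancellations of defect about $1/k$. Only about $d/k$ of these can be found, so the saving stops when $k$ is of order $\sqrt d$.
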